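\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\def\RR{\mathbb R}
\def\cZ{\mathcal Z}
\def\cR{\mathcal R}
\DeclareMathOperator{\val}{val}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\title{Deterministic graphical games with perfect recall\\ have Nash equilibria in pure stationary strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a finite $n$-person deterministic graphical game has a Nash equilibrium in pure stationary strategies whenever every position on a cycle determines the earlier moves of the player who controls it. The digraph and the payoffs are arbitrary, and each strongly connected component may have its own cyclic outcome. This contains the existence theorems for acyclic and for play-once games, and it settles the play-once conjecture for multistage games.

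We derive this result from a theorem on digraphs whose positions carry arbitrary Nash-solvable game forms. Assume that no player influences two moves of one play inside a strongly connected component, unless this component is a single cycle. We show that an equilibrium can then fail to exist only if the game contains one explicit configuration, that of the three-person example of Boros, Gurvich, Milani\v{c}, Oudalov, and Vi\v{c}i\v{c}.

Finally, we answer a question of these authors in the negative. There is a three-person game, with one tie in its preferences, that has no pure equilibrium but has an independently mixed one for all payoffs representing the same preferences, under both Markovian and a priori evaluations.
\end{abstract}

\section{Introduction}\label{intro}

In 1953, Kuhn~\cite{Kuh53} and Gale~\cite{Gal53} showed by backward induction that finite games with perfect information have a Nash equilibrium (NE) in pure strategies. This paper concerns {\em deterministic graphical (DG) games}, which are played on a finite digraph that may contain cycles. We ask when such a game has an NE in pure stationary strategies. Definitions are given in Section~\ref{defs}.

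An NE exists if the digraph is acyclic or symmetric~\cite{BFGV24}, or if there are only two players~\cite{BG03}. In general it need not exist. Gurvich and Oudalov~\cite{GO14} found a four-person counterexample, and Boros, Gurvich, Milani\v{c}, Oudalov, and Vi\v{c}i\v{c}~\cite{BGMOV18} found a three-person one. In the latter, one player controls two positions and the other two players control one each. On the other hand, Boros, Gurvich, and Makino~\cite{BGM25} proved that every {\em play-once} game, in which nobody controls two positions, has an NE. This leads to the following question.

\begin{itemize}
\item[($Q$):] Which positions can be given to the same player without destroying the existence of an NE?
\end{itemize}

In the example of~\cite{BGMOV18}, the second position of the exceptional player lies on a cycle, and it can be reached both with and without passing his first position. Thus, a stationary strategy makes him forget whether he has already moved. We prove that every counterexample involves such forgetting. If the players have {\em perfect recall} at the positions lying on cycles, then a pure stationary NE exists (Theorem~\ref{thm:recall}). The digraph, the payoffs, and the number of positions of each player are unrestricted.

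The result holds also for the {\em multistage} games of Gurvich~\cite{Gur18}, in which each strongly connected component has its own cyclic outcome. For these games even the play-once case was open; see \cite[Conjecture~1]{BGLNP24} and \cite[Section~6]{BGM25}.

\medskip

The proof treats whole regions of the digraph as single positions. For this reason we work with {\em networks}, in which the move at each position is chosen by several players through an arbitrary Nash-solvable game form. For networks we obtain a more precise answer to ($Q$), under the assumption that no player influences two moves of one play inside a strongly connected component other than a single cycle. An NE then exists unless the network contains a {\em trap} (Theorem~\ref{thm:trap}). A trap is a cycle with two entries, together with a player who acts both on the way to one entry and on the cycle between this entry and the other one. This is exactly the pattern of the example of~\cite{BGMOV18}. The assumption is void when the cycles of the digraph are disjoint. For such digraphs we determine exactly which pairs of moves may safely share a player (Corollary~\ref{cor:exact}).

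A different route to existence theorems was proposed in~\cite[Section~6.3]{BGMOV18}. It was asked whether a game without a pure NE always loses its independently mixed NE too, after a suitable order-preserving change of the payoffs. We show that it does not (Theorem~\ref{thm:mixed}). Our example has three players and one tie in the preferences.

\medskip

The closest earlier work is~\cite{BGM25}, from which we take the following scheme: apply backward induction to a maximal acyclic subgraph, and then redirect positions so that the omitted moves close cycles. Processing the components one at a time goes back to~\cite{Gur18}. Game forms at the positions of a digraph were used by Bordais, Bouyer, and Le Roux~\cite{BBL21} for two-person win/lose games. We add three ingredients: a choice of the omitted moves that works for arbitrary local forms, a redirection procedure that withstands players who deviate more than once, and a recursion over the dominator tree.

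Section~\ref{defs} contains the definitions. Section~\ref{traps} deals with traps, Section~\ref{recall} with perfect recall, and Section~\ref{mixed} with independently mixed strategies. Section~\ref{open} lists some open ends. Theorems~\ref{thm:trap} and~\ref{thm:recall} are proved in Appendices~A and~B.

\section{Basic definitions}\label{defs}

Let $I=\{1,\ldots,n\}$ be the set of players. A {\em game form} is a mapping $g:X_1\times\dots\times X_n\to A$, where the strategy sets $X_i$ and the set of outcomes $A$ are finite and non-empty. Given a payoff function $u:A\to\RR^I$, a strategy profile $x$ is an {\em NE} if no player $i$ can increase $u_i(g(x))$ by changing only $x_i$. The form is {\em Nash-solvable} (NS) if it has an NE for every $u$. Merging outcomes preserves this property.

Let $G$ be a finite digraph, possibly with loops and parallel arcs. Its vertices are {\em positions} and its arcs are {\em moves}; a move $(v,w)$ has {\em tail} $v$ and {\em head} $w$. A position without moves is a {\em terminal}. We fix a non-terminal initial position $v_0$, from which all positions are reachable. Paths and cycles are directed and simple, and $Q[v,w]$ is the part of a path $Q$ from $v$ to $w$. A {\em route} is a walk from $v_0$ whose moves have pairwise distinct tails. Thus, it is a path, possibly followed by one move that closes a cycle.

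By a {\em component} we mean a strongly connected component $S$ of $G$. A move with its tail in $S$ is {\em inner} if its head is in $S$, and it is an {\em exit} otherwise. A component is a {\em ring} if its inner moves form a single cycle.

A {\em network} on $G$ assigns to each non-terminal position $v$ a {\em local form} $g_v$. This is a game form whose outcomes are the moves leaving $v$, each of which is attained by some local profile. A player who takes no part in $g_v$ has a single strategy there. The network is {\em locally NS} if every $g_v$ is NS.

A {\em pure stationary strategy} of a player consists of one strategy in each local form. A profile $x=(x_v)$ of such strategies {\em selects} the move $g_v(x_v)$ at each non-terminal position $v$. Following the selected moves from $v_0$ we obtain the {\em play} of $x$, which ends in a terminal or repeats a cycle forever. Its {\em outcome} is the component $S$ that contains this terminal or cycle, and the payoff vector is denoted by $u(S)$. The network is {\em NS} if the resulting game form is NS.

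A {\em multistage DG game structure} is a network in which, at each non-terminal position, one player {\em controls} the position and simply chooses the move. Such a network is locally NS. The DG games of~\cite{BGMOV18,BGM25} arise when all components that contain a cycle are merged into one outcome $c$. Hence our existence theorems apply to them as well.

Player $i$ is {\em pivotal} for a move $e$ with tail $v$ if there are two local profiles at $v$ that differ only in the strategy of $i$ and exactly one of which selects $e$. In a DG game structure, only the player who controls $v$ can be pivotal for $e$.

\section{Main theorem}\label{traps}

A {\em two-entry cycle} consists of a cycle $C$, a position $b$ outside $C$, a path $P_0$ from $v_0$ to $b$, and two paths $P_1,P_2$ from $b$ to distinct positions $y_1,y_2$ of $C$. Apart from these ends, $P_0,P_1,P_2$, and $C$ are pairwise disjoint, and $b=v_0$ is allowed. This is the familiar forbidden subgraph of reducible flow graphs~\cite{HU72}. Let $C_1$ be the part of $C$ from $y_1$ to $y_2$, and let $C_2$ be the part from $y_2$ to $y_1$.

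A pair of moves $\{e,e'\}$ is {\em critical} if $e$ lies on $P_1$ and $e'$ lies on $C_1$ for some two-entry cycle. Since the indices $1$ and $2$ can be exchanged, a move of $P_2$ and a move of $C_2$ also form a critical pair. A {\em trap} is a critical pair whose two moves have a common pivotal player. We also need the following condition.

\begin{itemize}
\item[($S$):] If a component is not a ring, then no route contains two of its inner moves that have a common pivotal player.
\end{itemize}

\begin{theorem}\label{thm:trap}
Every locally NS network that satisfies ($S$) and has no trap is NS.
\end{theorem}

The proof is in Appendix~A. Conversely, every critical pair can carry the example of~\cite{BGMOV18}. For completeness we include the verification.

\begin{proposition}[essentially \cite{BGMOV18}]\label{prop:example}
Consider a two-entry cycle, a move $e$ of $P_1$, and a move $e'$ of $C_1$. After adding three moves to new terminals, this digraph carries a locally NS three-person network that is not NS. Among the original moves, $\{e,e'\}$ is the only pair with distinct tails and a common pivotal player.
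\end{proposition}

\begin{proof}
Player $1$ chooses at $b$ between $P_1$ and $P_2$. Player $2$ may stop in a terminal $a_1$ instead of making the move $e$, and in a terminal $a_2$ instead of making the move $e'$. Player $3$ may stop at $y_2$ in a terminal $a_3$. All other moves are forced. If the tail of $e$ is $b$, then $g_b$ is the two-step tree in which player $2$ acts after player $1$ has chosen $P_1$; this form is NS by backward induction. Let $c$ be the cyclic outcome, and let
\begin{gather*}
u_1(a_2)>u_1(c)>u_1(a_1)>u_1(a_3),\qquad u_2(a_3)>u_2(a_1)>u_2(a_2)>u_2(c),\\
u_3(a_1)>u_3(c)>u_3(a_3)>u_3(a_2).
\end{gather*}
We check that every profile can be improved.
\begin{itemize}
\item Outcome $c$. Player $2$ stops in $a_2$.
\item Outcome $a_1$. If player $3$ stops, then player $2$ obtains $a_3$. Otherwise player $1$ obtains $a_2$ or $c$.
\item Outcome $a_2$. If the play uses $P_1$, then player $2$ stops in $a_1$. Otherwise player $3$ stops in $a_3$.
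\item Outcome $a_3$. If $e'$ is selected, then player $3$ obtains $c$. Otherwise the play uses $P_2$, and player $1$ obtains $a_1$ or $a_2$. \qedhere
\end{itemize}
\end{proof}

Let $\cR$ be a set of pairs of moves of $G$ with distinct tails. We say that a network is {\em of type $(G,\cR)$} if two conditions hold. First, its digraph is a subgraph of $G$ with the same initial position, extended by new terminals and moves to them. Second, two of its moves that belong to $G$ and have distinct tails share a pivotal player only if their pair is in $\cR$.

\begin{corollary}\label{cor:exact}
Suppose that no two cycles of $G$ have a common position. Then all locally NS networks of type $(G,\cR)$, with any number of players, are NS if and only if $\cR$ contains no critical pair.
\end{corollary}

\begin{proof}
In such a network every component with an inner move is a ring, so ($S$) holds. Apply Theorem~\ref{thm:trap} and Proposition~\ref{prop:example}.
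\end{proof}

In particular, every NE-free DG game with a unique cycle contains a trap, whatever the numbers of players and terminals.

\section{Nash-solvability and perfect recall}\label{recall}

A network has {\em perfect recall on cycles} if it satisfies the following condition.

\begin{itemize}
\item[($R$):] Suppose that a player is pivotal for a move $e$ and for a later move $e'$ of the same route, and that $e'$ lies on a cycle. Then every route that contains $e'$ contains $e$.
\end{itemize}

\begin{theorem}\label{thm:recall}
Every locally NS network with perfect recall on cycles is NS.
\end{theorem}

Condition ($S$) is not assumed here, so a player may move many times inside any component. The proof is in Appendix~B. For DG games we obtain the result announced in the title.

\begin{corollary}\label{cor:dg}
Consider a DG game or a multistage DG game. Suppose that for every position $w$ on a cycle, all paths from $v_0$ to $w$ contain the same moves of the player who controls $w$. Then the game has an NE in pure stationary strategies.
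\end{corollary}

\begin{proof}
If $e$ and $e'$ are as in ($R$), then the tail $w$ of $e'$ lies on a cycle, and $e$ is a move of the player who controls $w$. Since $e$ lies on one path from $v_0$ to $w$, it lies on all of them.
\end{proof}

When it is imposed at all positions, the assumption of Corollary~\ref{cor:dg} is Kuhn's perfect recall~\cite{Kuh53} for players who observe only the current position. In the stated form, it holds trivially for acyclic games and for play-once games. The second case extends to networks.

\begin{corollary}\label{cor:once}
A locally NS network in which each player is pivotal at no more than one position is NS. In particular, every play-once multistage DG game has an NE in pure stationary strategies.
\end{corollary}

\begin{proof}
The moves of a route have distinct tails, so ($R$) is void.
\end{proof}

The second statement is Conjecture~1 of~\cite{BGLNP24}. The first one says that NS game forms with disjoint sets of players can be composed along an arbitrary digraph. For instance, a two-person game form is NS if and only if it is tight~\cite{Gur75,Gur89}. Thus, each position may be given to its own pair of players, who act simultaneously in any tight form.

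\section{Pure versus independently mixed strategies}\label{mixed}

An {\em independently mixed} strategy in a DG game assigns to each position of the player a probability distribution on its moves. Under the {\em Markovian} evaluation a move is drawn at every visit. Under the {\em a priori} evaluation it is drawn once and then kept. In both cases, an NE is defined in terms of the expected payoffs. Two payoff functions $u$ and $u'$ are {\em order-equivalent} if $u_i(a)>u_i(a')$ holds exactly when $u'_i(a)>u'_i(a')$, for all players $i$ and outcomes $a,a'$.

\begin{theorem}\label{thm:mixed}
There is a three-person DG game, with one tie in the preferences of one player, that has no NE in pure stationary strategies but has an NE in independently mixed strategies for every order-equivalent payoff function, under both evaluations.
\end{theorem}

\begin{proof}
Let $\Gamma$ be the DG game of Proposition~\ref{prop:example} for a move $e$ whose tail is not $b$, and let $s$ be its initial position. Add terminals $m,t_1,t_2$ and the following five positions, of which $p_1$ is the new initial one.
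\[
\begin{array}{l|ccccc}
\text{position} & p_1 & p_2 & p_3 & p_4 & r\\ \hline
\text{player} & 1&2&1&2&3\\
\text{moves to} & s,\ p_2 & s,\ p_3 & r,\ p_4 & r,\ m & t_1,\ t_2
\end{array}
\]
Extend the payoffs so that $u_3(t_1)=u_3(t_2)$ is the only tie and, for every outcome $a$ of $\Gamma$,
\[
u_1(t_1)>u_1(m)>u_1(a)>u_1(t_2),\qquad u_2(t_2)>u_2(m)>u_2(a)>u_2(t_1).
\]

No pure profile is an NE. If its play enters $\Gamma$, then some player improves inside $\Gamma$. If the outcome is $t_1$ or $t_2$, then player $2$ or player $1$, respectively, improves by moving to $s$. If the outcome is $m$ and player $3$ chooses $t_i$ at $r$, then player $i$ improves by moving to $r$.

Now let $u'$ be order-equivalent to $u$. At $r$, player $3$ uses the lottery on $t_1,t_2$ whose expected payoff for player $1$ equals $u'_1(m)$. Players $1$ and $2$ move from $p_1$ through $p_2$ and $p_3$ to $p_4$, where player $2$ takes whichever of $m$ and the lottery is better for him. The strategies inside $\Gamma$ are arbitrary. The new positions lie on no cycle, so both evaluations treat them alike. For players $1$ and $2$, entering $\Gamma$ is worse than $m$. Every other option gives player $1$ exactly $u'_1(m)$, and player $2$ already has the better of his two remaining payoffs. Player $3$ can only shift probability between $t_1$ and $t_2$. Hence the profile is an NE.
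\end{proof}

\section{Open ends}\label{open}

We do not know whether condition ($S$) can be removed from Theorem~\ref{thm:trap}. If it can, then Corollary~\ref{cor:exact} holds for all digraphs. The difficulty is that a player who moves twice inside a component other than a ring may leave one cycle for another.

The tie in Theorem~\ref{thm:mixed} is essential for our proof, since it allows player $3$ to randomize. The question of~\cite{BGMOV18} permits ties, and we leave open its restriction to strict preferences.

Finally, our proofs are constructive, but the recursion in Appendix~B may solve the same region for many different payoffs. We do not know whether the NE of Corollary~\ref{cor:dg} can be found in polynomial time.

\section*{Appendix~A: Proof of Theorem~\ref{thm:trap}}

Fix a payoff function $u$. Given a local profile at $v$, a move leaving $v$ is {\em available} to player $i$ if he can have it selected by changing at most his own local strategy. Thus, the selected move is available to everybody. If another move is available to $i$, then $i$ is pivotal both for that move and for the selected one. Any play that $i$ can obtain by deviating consists of moves available to him.

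The absence of traps is used mainly through the following claim.

\begin{claim}\label{cl:merge}
Fix a profile, a two-entry cycle, and players $i$ and $j$, possibly equal. Suppose that the moves of $P_1$ are available to $i$, the moves of $P_2$ are available to $j$, and $i$ is pivotal for a move of $C_1$. Then all moves of $P_1$ are selected, the first move of $P_2$ is not selected, and $j$ is pivotal for no move of $C_2$.
\end{claim}

\begin{proof}
As there is no trap, $i$ is pivotal for no move of $P_1$, so these moves are selected. Hence the first move of $P_2$ is not selected, and $j$ is pivotal for it. This move forms a critical pair with each move of $C_2$.
\end{proof}

In Step~1 we declare some inner moves {\em cut} and solve the game without them. In Step~2 we restore these moves.

\subsection*{Step 1: Cut moves and values}

We construct a profile $x^*$, a vector $\val(v)\in\RR^I$ for each position $v$, a set of cut moves, and a number $t_S\ge0$ for each non-terminal component $S$. With respect to $x^*$, they will have the following properties.

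\begin{itemize}
\item[(V1)] No cut move is selected. If a move $(v,w)$ is not cut and is available to $i$, then $\val_i(w)\le\val_i(v)$, with equality if the move is selected.
\item[(V2)] If a cycle in $S$ has no cut move, then $\val(v)=u(S)$ at all its positions $v$.
\item[(V3)] If a cut move with tail $v\in S$ is available to $i$, then $\val_i(v)\ge u_i(S)+t_S$.
\end{itemize}

The value of a terminal is its payoff vector. We treat the other components $S$ in reverse topological order, so that the heads of the exits of $S$ already have values.

To {\em solve} a position $v$ with price $p\in\RR^I$ means to take for $x^*_v$ an NE of $g_v$, where each cut move pays $p$ and every other move pays the value of its head. We then let $\val(v)$ be the payoff of the selected move. If $S$ has no inner move, we solve its only position and put $t_S=0$. Otherwise we write $c=u(S)$ and call $\val_i(w)-c_i$ the {\em excess} of an exit $(v,w)$ for player $i$.

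\medskip
\noindent{\bf Case 1: $S$ is a ring.}
Consider a local profile at $v\in S$ that selects the inner move. Its {\em level} is the least number $\ell\ge0$ such that no player has an available exit whose excess for him is greater than $\ell$. At each $v\in S$ fix such a profile of minimum level, and call it the {\em passing profile}. Let $t_S$ be the largest level of a passing profile in $S$, and let it be attained at $q$.

If $t_S=0$, we use the passing profiles, cut nothing, and put $\val(v)=c$ on $S$. Properties (V1)--(V3) are clear.

If $t_S>0$, we cut the inner move leaving $q$. Choose $0<\varepsilon<t_S$ such that no excess of an exit of $S$ lies in $[t_S-\varepsilon,t_S)$. Solve $q$ with the price $p_i=c_i+t_S-\varepsilon$, $i\in I$. If the resulting NE selected the cut move, its level would be at most $t_S-\varepsilon$, contrary to the choice of $q$. So it selects an exit. If the cut move is available to $i$, then the excess of this exit for $i$ is at least $t_S-\varepsilon$, and hence at least $t_S$. This gives (V3). We solve the other positions of $S$ going backwards along the ring from $q$.

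\medskip
\noindent{\bf Case 2: $S$ is not a ring.}
Put $t_S=0$. Call an inner move {\em free} if it is selected by a local profile in which no player has an available exit of positive excess for him. Let $\cZ$ be an inclusion-maximal family of disjoint cycles of free moves, and let $Z$ be the set of their positions. At each $v\in Z$ we use a local profile witnessing that the move of its cycle is free, we put $\val(v)=c$, and we cut all other inner moves leaving $v$.

By the maximality of $\cZ$, the free moves with tails in $S\setminus Z$ contain no cycle. Extend them to an inclusion-maximal acyclic set $H$ of inner moves with tails in $S\setminus Z$. The remaining inner moves with tails in $S\setminus Z$ are cut and called {\em back moves}. By the maximality of $H$, for every back move $(w,y)$ there is a path in $H$ from $y$ to $w$, which is trivial if $y=w$.

We solve the positions of $S\setminus Z$ with price $c$, in reverse topological order with respect to $H$. If one of these local NE selected a back move, it would witness that this move is free. This is impossible, since such free moves belong to $H$. Properties (V1)--(V3) follow, because the cycles of $S$ without cut moves are those of $\cZ$.

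\medskip
Let $P$ be the play of $x^*$ and let $a=\val(v_0)$. By (V1) and (V2), the payoff vector of $P$ is $a$.

\subsection*{Step 2: Restoring the cut moves}

We maintain a profile $x$ and a set of {\em closed} moves. Initially $x=x^*$ and all cut moves are closed. Let $G_j$ be the digraph formed by the moves selected by $x$, together with the moves that are available to $j$ under $x$ and are not closed. Let $R_j$ be the set of positions reachable from $v_0$ in $G_j$.

We process the non-terminal components in topological order. Processing $S$ changes $x$ only on $S$ and opens all cut moves of $S$. Before and after each component is processed, the following will hold for all players $j$.

\begin{itemize}
\item[(A)] The play of $x$ is $P$.
\item[(B)] If $v\in R_j$ is a terminal or lies in an unprocessed component, then $\val_j(v)\le a_j$.
\item[(C)] If a processed component $S$ contains a cycle of $G_j$ lying in $R_j$, then $u_j(S)\le a_j$.
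\end{itemize}

Initially (B) follows from (V1). At the end no move is closed, so (A)--(C) imply that $x$ is an NE.

Changes in $S$ do not affect reachability in the earlier components, and (V1) still holds in the later ones. Therefore, when processing $S$, it suffices to preserve (A), to prove (C) for $S$, and to prove the following.

\begin{itemize}
\item[(B$'$)] If an exit $(v,w)$ of $S$ with $v\in R_j$ is available to $j$, then $\val_j(w)\le a_j$.
\end{itemize}

If $S$ has no cut move, we change nothing and use (B), (V1), and (V2). Assume from now on that $S$ has a cut move, and write $c=u(S)$.

\medskip
\noindent{\bf Case 1: $S$ is a ring.}
List its positions in cyclic order as $s_1,\ldots,s_r$, where $e=(s_r,s_1)$ is the cut move. Call $s_h$ an {\em entry} for $j$ if $G_j$ has a path from $v_0$ to $s_h$ that meets $S$ only in $s_h$. In this case $\val_j(s_h)\le a_j$ by (B). Call $s_h$ {\em dangerous} if it is an entry for a player to whom the inner moves leaving $s_h,\ldots,s_r$ are all available under $x^*$.

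If no position is dangerous, then no player can both reach $s_r$ and use $e$. We simply open $e$.

Otherwise, let $k$ be the largest index such that $s_k$ is dangerous, say for player $i$ with a path $Q$. We open $e$ and use the passing profiles at $s_1,\ldots,s_{k-1}$.

Suppose that $s_h$ with $h<k$ is an entry for $j$, with a path $Q'$. Let $b$ be the last position of $Q'$ on $Q$; then $b\notin S$. The ring and the paths $P_0=Q[v_0,b]$, $P_1=Q[b,s_k]$, and $P_2=Q'[b,s_h]$ form a two-entry cycle. Its part $C_1$ contains $e$, for which $i$ is pivotal. By Claim~\ref{cl:merge},
\begin{equation}\label{eq:ring}
\text{$s_k$ is an entry for $j$, and $j$ is pivotal for no inner move between $s_h$ and $s_k$.}
\end{equation}
The claim also shows that $Q'$ contains a move that is not selected. Hence $P$ does not enter $S$ before $s_k$. Since $P$ does not use $e$, it avoids the changed positions, and (A) is preserved.

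Now fix $j$. First consider the positions of $S$ that he can reach in the new $G_j$ without using $e$. By \eqref{eq:ring}, at those among $s_1,\ldots,s_{k-1}$ no exit is available to him. By \eqref{eq:ring} and (V1), those among $s_k,\ldots,s_r$ have value at most $a_j$ for him. This proves (B$'$) and (C) if $j$ cannot use $e$.

Suppose that he can. Then (V3) gives $c_j+t_S\le\val_j(s_r)\le a_j$, which proves (C). It also proves (B$'$) at $s_1,\ldots,s_{k-1}$, since passing profiles have level at most $t_S$. By the maximality of $k$, his path to $s_r$ enters $S$ at some $s_h$ with $h\le k$. By \eqref{eq:ring}, $s_k$ is then an entry for $j$. So (B$'$) at $s_k,\ldots,s_r$ follows from (V1).

\medskip
\noindent{\bf Case 2: $S$ is not a ring.}
In this case ``inner'' always refers to $S$. We call a position $v\in S$
\begin{itemize}
\item {\em settled} for $j$ if $x_v=x^*_v$ and $\val_j(v)\le a_j$ and, when $v\in Z$, the profile $x$ agrees with $x^*$ on the whole cycle of $\cZ$ through $v$;
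\item {\em inert} for $j$ if its selected move is inner, lies on no cycle of selected moves, and $j$ is not pivotal for it.
\end{itemize}
We open the cut moves one at a time, first the back moves and then the moves leaving $Z$. While back moves are being opened, only positions of $S\setminus Z$ will be changed, and they will be redirected along moves of $H$. We maintain (A) and the following two properties.

\begin{itemize}
\item[(D)] For every $j$, each position of $R_j\cap S$ is settled or inert for $j$.
\item[(E)] Starting from the tail of a selected inner move outside $H$, the selected moves never leave $S$.
\end{itemize}

Both hold initially: (D) follows from (B), and the moves in (E) are those of the cycles of $\cZ$.

Let us check that these properties suffice once all moves are open. An inert position has no exit available to $j$, so (B$'$) follows from (D) and (V1). For (C), consider a cycle of $G_j$ in $R_j\cap S$. It has a move outside $H$, with tail $v$. If this move is not selected, then $v$ is settled and the move is cut, so $c_j\le\val_j(v)\le a_j$ by (V3). If it is selected, then by (E) the set $R_j\cap S$ contains a cycle of selected moves. Its positions are not inert, so they are settled, and $c_j\le a_j$ by (V2).

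\smallskip
{\it Opening one move.}
Let $e=(w,y)$ be the next cut move. If $e$ is selected, or if it is available to no player $i$ with $w\in R_i$, then opening it changes no set $R_j$, and we do nothing else. Otherwise, fix such a player $i$ and a path $Q$ from $v_0$ to $w$ in $G_i$. Player $i$ is pivotal for $e$, and $w$ is settled for him by (D). By ($S$), he is pivotal for no inner move of $Q$, so all these moves are selected.

Let $L$ consist of the positions of $Q$ and of those reached from $w$ by selected inner moves. Then no selected inner move leaves $L$. Choose a {\em return path} from $y$ to $w$. It is taken in $H$ if $e$ is a back move, and it is an arbitrary path in $S$ otherwise. Let $m'$ be its first position in $L$, and let $F$ be the set, possibly empty, of its positions before $m'$.

The selected moves lead from $m'$ to $w$. This is clear if $m'$ lies on $Q$. If $w\in Z$, then the remaining positions of $L$ lie on the unchanged cycle through $w$. If $e$ is a back move, then each remaining position of $L$ lies in $Z$ or is reached from $w$ in $H$. Such a position is not on the return path, because $H$ is acyclic and has no tails in $Z$.

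Consequently, $e$, the return path up to $m'$, and the selected moves from $m'$ to $w$ form a cycle $C$ with all its positions in $F\cup L$. Let $m$ be the first position of $Q$ on $C$. From $m$ on, $Q$ follows $C$.

We now open $e$, and at each position of $F$ we choose a local profile that selects the next move of the return path. The selected moves then lead from $F$ into $L$ and never return to $F$. So no cycle of selected moves meets $F$, and no new such cycle appears. Property (E) is preserved. Indeed, if $e$ is a back move, then the new moves are in $H$ and $Z$ is unchanged. Otherwise, the selected moves lead from $F$ to the cycle through $w$.

\smallskip
It remains to verify (A) and (D). Fix $j$, and let $R^-$ be the set of positions reachable from $v_0$ in the old $G_j$ without meeting $F$.

\begin{claim}\label{cl:return}
Let $f$ be a move of the new $G_j$ that leaves $R^-$. Then the selected moves lead from the head of $f$ back to $R^-$, through positions of $S$ that are inert for $j$.
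\end{claim}

\begin{proof}
Either $f=e$ or the head of $f$ lies in $F$. Let $Q'$ be a path from $v_0$ that runs in the old $G_j$ inside $R^-$ and then ends with $f$. Let $b$ be the last position of $L$ that is the tail of a move of $Q'$.

{\it Subcase 2.1: $b\in S$.}
The move of $Q'$ leaving $b$ is inner. It is not selected, since it equals $e$ or leaves $L$. Hence $j$ is pivotal for it. Follow the selected moves from the head of $f$; they lead to $w$. Either $b$ lies on $Q$, in which case $w\in R^-$, or the selected moves lead from $w$ to $b$. So we return to $R^-$ without leaving $S$. Up to the first return, these moves extend $Q'$ to a route, and by ($S$) player $j$ is pivotal for none of them. None of them lies on a cycle of selected moves, because such a cycle would avoid $F$ and meet $R^-$, and hence would lie in $R^-$.

{\it Subcase 2.2: $b\notin S$.}
Then $f\ne e$, so the head $z$ of $f$ lies in $F$. Between $b$ and $z$, the path $Q'$ avoids $L\cup F$. Therefore $C$ and the paths $P_0=Q[v_0,b]$, $P_1=Q[b,m]$, and $P_2=Q'[b,z]$ form a two-entry cycle, and $e$ lies on $C_1$. Apply Claim~\ref{cl:merge} to the old profile. All moves of $P_1$ are selected, so $L\cap S\subseteq R^-$. The move of $Q'$ leaving $b$ is not selected. Finally, $j$ is pivotal for no move of $C_2$, which contains the return path from $z$ to $m'\in R^-$.
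\end{proof}

In both subcases the move of $Q'$ leaving $b$ is not selected. Hence $P$ does not meet $F$, and (A) is preserved.

By Claim~\ref{cl:return}, each position of the new set $R_j\cap S$ is inert for $j$ or belongs to $R^-$. The positions of $R^-$ keep their local profiles. Those that were inert remain inert. Those that were settled remain settled, except possibly a position $v\in Z$ whose cycle $C'\in\cZ$ meets $F$. We show that such a position $v$ becomes inert.

The cycle $C'$ is disjoint from $L$, since otherwise it would lie in $L$ and miss $F$. The selected moves now lead from $v$ through $F$ into $L$, so $v$ is on no cycle of selected moves. Suppose that $j$ is pivotal for the selected move at $v$. Take a path from $v_0$ to $v$ in the old $G_j$ inside $R^-$. By ($S$), all its inner moves are selected. In particular, it follows $C'$ from its first position $y_1$ on $C'$. Extend this path along $C'$ until it meets $F$, and call the result $Q'$.

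This is a path as in the proof of Claim~\ref{cl:return}, and all its inner moves are selected. So Subcase~2.2 applies: we have $b\notin S$, and $j$ is pivotal for the first move of $P_1=Q'[b,y_1]$. Let $P_2$ consist of $Q[b,w]$, the move $e$, and the return path up to its first position $y_2$ on $C'$. Then $y_2\in F$ and $P_2$ lies in $L\cup F$, while $P_1$ avoids $L\cup F$ after $b$. Thus, $C'$, $Q[v_0,b]$, $P_1$, and $P_2$ form a two-entry cycle. The part of $C'$ from $y_1$ to $v$ avoids $F$, so the selected move at $v$ lies between $y_1$ and $y_2$. Together with the first move of $P_1$ it forms a trap, a contradiction.

This proves (D) and completes the proof of Theorem~\ref{thm:trap}. \qed

\section*{Appendix~B: Proof of Theorem~\ref{thm:recall}}

Call a network {\em simple} if no player is pivotal both for a move of a route and for a later move of that route lying on a cycle. A simple network satisfies ($S$). It has no trap, because $P_0$, $P_1$, and $C_1$ together form a route. By Theorem~\ref{thm:trap}, every simple locally NS network is NS. We decompose the given network into simple ones.

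A position $v$ {\em dominates} $w$ if every path from $v_0$ to $w$ contains $v$. For a non-terminal $v$, let $D(v)$ be the set of non-terminal positions dominated by $v$. It is standard that domination is the ancestor relation of a tree rooted at $v_0$; see, e.g.,~\cite{LT79}. Thus, $D(v)$ is the disjoint union of $\{v\}$ and the sets $D(w_1),\ldots,D(w_k)$, where $w_1,\ldots,w_k$ are the non-terminal children of $v$, none of which dominates another. Three facts follow directly from the definition. A move entering $D(v)$ from outside has head $v$. A path from $v_0$ to $v$ meets $D(v)$ only in $v$. Every position of $D(v)$ is reachable from $v$ inside $D(v)$.

Define a game form $\Gamma_v$ as follows. The players choose their local strategies at the positions of $D(v)$, and the selected moves are followed from $v$. The outcome is the first move that leaves $D(v)$. If there is no such move, the outcome is the component of $G$ containing the resulting cycle. The game form of the whole network arises from $\Gamma_{v_0}$ by merging outcomes. So it suffices to prove, by induction on $|D(v)|$, that every $\Gamma_v$ is NS.

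\medskip
We construct a network $N_v$ with initial position $v$ and non-terminal positions $v,w_1,\ldots,w_k$. Its local forms are $g_v,\Gamma_{w_1},\ldots,\Gamma_{w_k}$, which are NS by assumption and by induction. Every attained outcome of one of these forms becomes a move of $N_v$. If this outcome is a move of $G$ with head $w_l$, then the new move leads to $w_l$. Any other outcome is a move leaving $D(v)$, a move with head $v$, or a component of $G$; in these cases the new move leads to a terminal of its own. All positions of $N_v$ are reachable from $v$. No move enters $v$, and there are no loops.

A move $f$ of $N_v$ from $w_h$ to $w_l$ can be {\em expanded} into a path of $G$ that starts at $w_h$, runs inside $D(w_h)$, and ends with $f$. The sets $D(w_h)$ are disjoint, so any choice of expansions turns a cycle of $N_v$ into a cycle of $G$. Likewise, it turns a route of $N_v$ that avoids the terminals into a route of $G$, once a path from $v_0$ to $v$ is prefixed.

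In particular, each component of $N_v$ that contains a cycle lies in one component of $G$. Also, a play of $\Gamma_v$ that returns to $v$ cycles in the component of $v$. Hence $\Gamma_v$ arises from the game form of $N_v$ by merging outcomes, and the following claim completes the induction.

\begin{claim}
The network $N_v$ is simple.
\end{claim}

\begin{proof}
Suppose that player $i$ is pivotal for a move $f$ and for a later move $f'$ of a route of $N_v$, where $f'$ lies on a cycle. The tail of $f'$ is some child $w_l$.

There are two profiles of $\Gamma_{w_l}$ that differ only in the strategy of $i$ and exactly one of which yields $f'$. Expand $f'$ into the play of that profile. Player $i$ is pivotal, in the original network, for the first move $e'$ of this play that the other profile does not select. In the same way, expand $f$ so that it contains a move $e$ for which $i$ is pivotal; if the tail of $f$ is $v$, take $e=f$. Then $e$ precedes $e'$ on a route of $G$, and $e'$ lies on a cycle of $G$.

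By ($R$), every route containing $e'$ contains $e$. Any path from $v_0$ to $w_l$ can be continued inside $D(w_l)$ to a route ending with $e'$, and the tail of $e$ is outside $D(w_l)$. Hence every path, and so every walk, from $v_0$ to $w_l$ contains $e$.

If the tail of $f$ is a child $w_h$, then $h\ne l$ and the tail of $e$ lies in $D(w_h)$. So $w_h$ dominates $w_l$, which is impossible.

Therefore $e=f$ leaves $v$. Its head is a child that dominates $w_l$, so it is $w_l$ itself. The cycle of $N_v$ through $f'$ contains another child $w_h$. Since $w_l$ does not dominate $w_h$, some path from $v_0$ to $w_h$ avoids $w_l$, and thus avoids $e$. Continue it from $w_h$ to $w_l$ along the expanded cycle, which avoids $v$. We obtain a walk from $v_0$ to $w_l$ without $e$, a contradiction.
\end{proof}

This completes the proof of Theorem~\ref{thm:recall}. \qed

\end{document}
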